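\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\T{\mathbb{T}}
\def\K{\mathcal{K}}
\def\AD{\mathcal{A}(\mathcal{D})}
\def\Hinf{\mathcal{H}^{\infty}}
\def\Htwo{\mathcal{H}^{2}}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}

\begin{document}

\title{Spectral Factorization of Singular Matrix Densities -- Exact Conditions for Smoothness and FIR Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth matrix spectral densities which satisfy the Paley--Wiener condition but may be singular at some frequencies. With one channel, the spectral factor of a H\"older density is H\"older continuous. With two or more channels, it can be discontinuous even for a $\C^\infty$ density. For a prescribed determinant and H\"older order $\alpha$, we give necessary and sufficient conditions under which all spectral factors and estimation filters can be approximated uniformly by finite impulse response (FIR) filters, and under which a rate $N^{-\beta}$, $\beta\le\alpha$, is achieved. A regular bound $e^{-\omega(k)}$ on the autocorrelation guarantees an FIR approximable factor exactly if $\sum(\omega(k)/k)^2$ diverges. If $\alpha$ is not an integer and the condition number of the density is in $L^p$ with $p>1/(2\alpha)$, the factor has the sharp order $\min\{\alpha/4,\ \alpha/2-1/(4p)\}$. This is a matrix version of the Carleson--Jacobs--Havin--Shamoyan theorem. Finally, the impulse response of the factor of any H\"older density has finite energy with the weight $\log k$, and no faster growing weight is possible.
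\end{abstract}

\section{Introduction}

Which properties of a spectral density are inherited by the causal filters that are computed from it? Boche and Pohl \cite{BP} answered this question for scalar, strictly positive, H\"older continuous densities. There the spectral factor, the whitening filter and the estimation filter are as smooth as the data, and this smoothness fixes the rate of their FIR approximation. Classical factorization theory gives the same for matrix densities which are positive definite at every frequency \cite{CG}.

The spectral factor exists under the much weaker Paley--Wiener condition, which admits singular frequencies. These occur, for example, where a noiseless multiple-input multiple-output channel loses rank. In the scalar case, a theorem of Carleson, Jacobs, Havin and Shamoyan shows that a fixed fraction of the smoothness always survives \cite{HS,Shi}. We know of no matrix version. The results on singular matrix densities in \cite{Bar,ESS} concern the dependence of the factor on the density in the $\Htwo$ norm, and not the regularity of the factor.

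This paper treats the matrix case. Theorems~\ref{th:fir} and \ref{th:rate} characterize the determinants which guarantee FIR approximability or a given approximation rate. Theorem~\ref{th:decay} finds the decay of the autocorrelation from which on no condition on the determinant is needed. Theorem~\ref{th:cond} extends the scalar theorem in terms of the condition number, and Theorem~\ref{th:log} gives the sharp mean square statement which holds without any such assumption.

The closest earlier results are scalar and linear. They describe Hankel and Toeplitz operators with smooth symbols, uniformly over a Hardy class or the Smirnov class \cite{JPS,DM,MS}. In particular, Corollary~\ref{cor:power}(a) is close to \cite{JPS}. Our area integrals and the extension in Lemma~\ref{lem:ext}(a) are forms of Dyn'kin's pseudoanalytic extension \cite{Dyn}, and Lemma~\ref{lem:ext}(b) is in the spirit of \cite{Shi}. The equations of Lemma~\ref{lem:test} are a variant of those of Janashia and Lagvilava \cite{JL}. The series in Theorem~\ref{th:decay} is known from the cyclicity problem for singular inner functions \cite{EKS}.

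\section{Notations \& Problem Statement}

\subsection{Filters and smoothness classes}

Let $\D$ be the unit disk, $\T$ the unit circle, $dA=dx\,dy/\pi$, and
\[ h=h(z)=1-|z| . \]
Functions may be matrix valued, $\|\cdot\|$ is the operator norm, and $X^{-*}=(X^{-1})^*$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running variables, and $a\approx b$ if also $b\lesssim a$. A function $X$ on $\T$ has Fourier coefficients $\widehat X(k)$ and the positive-time part $[X]^+=\sum_{k\ge0}\widehat X(k)z^k$.

The causal and stable transfer functions form the Hardy space $\Hinf$. Let $\epsilon_N(f)$ be the distance in $\Hinf$ from $f$ to the FIR filters (polynomials) of degree $N$. It tends to zero exactly if $f$ is in the disk algebra $\AD$.

For $\alpha>0$, the algebra $\C_\alpha$ consists of the functions on $\T$ whose uniform distance to the trigonometric polynomials of degree $N$ is $O(N^{-\alpha})$. It is the H\"older class of order $\alpha$, or the Zygmund class if $\alpha$ is an integer. We put $\A_\alpha=\C_\alpha\cap\Hinf$. The following facts are classical \cite{Zyg,Dur}, where $n>\alpha$ is any integer.
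\begin{itemize}
\item A continuous $X$ is in $\C_\alpha$ if and only if its $n$-th differences with step $t$ are $O(t^\alpha)$.
\item $X\in L^2$ is in $\C_\alpha$ if and only if $[X]^+,[X^*]^+\in\A_\alpha$.
\item For analytic $f$, the statements $f\in\A_\alpha$, $\epsilon_N(f)\lesssim N^{-\alpha}$, and $\|f^{(n)}\|\lesssim h^{\alpha-n}$ are equivalent.
\end{itemize}

\subsection{Wiener filtering with singular densities}

Throughout, a \emph{density} is a bounded $d\times d$ matrix function $\Phi\ge0$ on $\T$ which satisfies the Paley--Wiener condition $\log\det\Phi\in L^1$. It has a \emph{spectral factor} $\Phi_+\in\Hinf$ such that $\Phi=\Phi_+\Phi_+^*$ and $\det\Phi_+$ is outer \cite{WM}. The factor is unique up to a constant unitary matrix on the right.

For a scalar density $\lambda$ we take $\lambda_+(0)>0$. Then $\log|\lambda_+|^2$ is the Poisson integral of $\log\lambda$. So $|\lambda_+(z)|$ increases with $\lambda$, and Jensen's inequality gives
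\begin{equation}\label{eq:growth}
1/\lambda\in L^p\quad\Longrightarrow\quad|\lambda_+|\gtrsim h^{1/(2p)} .
\end{equation}
Smirnov's maximum principle \cite{Dur}, applied to $\lambda_+\Phi_+^{-1}$, shows that
\begin{equation}\label{eq:floor}
\Phi\ge\lambda I\quad\Longrightarrow\quad\|\Phi_+^{-1}(z)\|\le1/|\lambda_+(z)|,\quad z\in\D .
\end{equation}
One can always take $\lambda=\|\Phi\|_\infty^{1-d}\det\Phi$.

Let $\Psi$ be the cross spectrum between a desired signal and an observation with density $\Phi$. If the desired signal has finite power, then $\Psi\Phi_+^{-*}\in L^2$, and we call such $\Psi$ \emph{admissible}. The Wiener filter is the cascade $H_EH_W$ of the whitening filter and the estimation filter,
\[ H_W=\Phi_+^{-1},\qquad H_E=[\Psi\Phi_+^{-*}]^+ . \]
For $\Psi=\Phi$ we have $H_E=\Phi_+$. If a continuous $\Phi$ is singular somewhere, $H_W$ is unbounded. So the filters to be studied are $\Phi_+$ and $H_E$.

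The scalar theorem reads as follows. See \cite{HS} for $\alpha<1$ and \cite{Shi} for general $\alpha$.

\begin{lemma}[Carleson, Jacobs, Havin, Shamoyan]\label{lem:HS}
Let $\alpha>0$ be not an integer and let $\lambda\in\C_\alpha$ be a scalar density. Then $\lambda_+^2\in\A_{\alpha/2}$.
\end{lemma}

An elementary example shows that this cannot simply carry over. If $S$ is inner and $\varphi\in\Hinf$ is outer, then
\begin{equation}\label{eq:tri}
\Phi=\begin{pmatrix}2&S\overline\varphi\\ \overline S\varphi&|\varphi|^2\end{pmatrix}
\quad\text{has}\quad
\Phi_+=\begin{pmatrix}1&S\\0&\varphi\end{pmatrix}.
\end{equation}
For $S=\exp(-\frac{1+z}{1-z})$ and $\varphi=\exp(-(1-z)^{-1/2})$ we get $\Phi\in\C^\infty$, but $\Phi_+$ is discontinuous. The problem is to decide when this can happen.

\subsection{An integral formula for the estimation filter}

For a finite, possibly matrix valued, measure $\sigma$ on $\D$ we set
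\[ \K\sigma(w)=\int_\D\frac{d\sigma(z)}{1-w\overline z},\qquad w\in\D . \]
Its $k$-th Taylor coefficient is $\int\overline z^k d\sigma$. A function $\rho$ on $\D$ is identified with the measure $\rho\,dA$.

\begin{lemma}\label{lem:K}
(a) $f\in\A_\alpha$ if and only if $f=\K\rho$ with $\|\rho\|\lesssim h^{\alpha-1}$.

(b) If $\K\sigma\in\Htwo$ and $U\in\Hinf$, then $[(\K\sigma)U^*]^+=\K(\sigma U^*)$.

(c) Let $\varphi\in\Hinf$ be scalar and outer, $X\in L^2$ and $\K\sigma\in\Htwo$. If $[\overline\varphi X]^+=\K(\overline\varphi\sigma)$, then $[X]^+=\K\sigma$.
\end{lemma}

\begin{IEEEproof}
(a) Fix $n>\alpha$. For $f\in\A_\alpha$ take
\[ \rho=(1-|z|^2)^{n-1}(z^nf)^{(n)}/(n-1)! \]
and compare Taylor coefficients. Conversely, if $\|\rho\|\lesssim h^{\alpha-1}$, polar coordinates give
\[ \|(\K\rho)^{(n)}(w)\|\lesssim\int_0^1\frac{t^{\alpha-1}\,dt}{(t+h(w))^n}\lesssim h(w)^{\alpha-n}. \]
(b) With $U(rz)$, $r<1$, in place of $U$, both sides have the coefficients $\int\overline z^k\,d\sigma(z)\,U(rz)^*$. Let $r\to1$.

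(c) By (b), $v=[X]^+-\K\sigma\in\Htwo$ satisfies $[\overline\varphi v]^+=0$. So the entries of $v$ are orthogonal to $\varphi\Htwo$, which is dense in $\Htwo$.
\end{IEEEproof}

Since $[YU^*]^+=[[Y]^+U^*]^+$, parts (a) and (b) show that
\begin{equation}\label{eq:toep}
Y\in\C_\alpha,\ U\in\Hinf\quad\Longrightarrow\quad[YU^*]^+\in\A_\alpha .
\end{equation}
Now let $\Phi$ be any density, let $\Psi\in\C_\alpha$ be admissible, and write $[\Psi]^+=\K\rho$ as in (a). Then
\begin{equation}\label{eq:HE}
[\Psi\Phi_+^{-*}]^+=\K(\rho\,\Phi_+^{-*}),
\end{equation}
provided that $\rho\,\Phi_+^{-*}$ is integrable over $\D$ and the right side is in $\Htwo$. To see this, take $\lambda$ as in \eqref{eq:floor}, apply (b) with $U=\lambda_+\Phi_+^{-1}$, and then (c) with $\varphi=\lambda_+$.

\section{Properties of the spectral factor and the estimation filter}

\subsection{H\"older continuous spectral densities}

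We replace the usual assumption $\Phi\ge\delta I$ by a lower bound $\lambda$ which may have zeros.

\begin{theorem}\label{th:fir}
Let $\alpha>0$, $d\ge2$, and let $\lambda\in\C_\alpha$ be a scalar density. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The function $\lambda_+$ satisfies
\[ \lim_{\tau\to0}\ \sup_{\zeta\in\T}\int_{z\in\D,\,|z-\zeta|<\tau}\frac{(1-|z|)^{\alpha-1}}{|\lambda_+(z)|\,|\zeta-z|}\,dA(z)=0 . \]
\item[(ii)] $\Phi_+$ and $H_E$ are in $\AD$ for every $d\times d$ density $\Phi\in\C_\alpha$ with $\Phi\ge c\lambda I$ for some $c>0$, and every admissible $\Psi\in\C_\alpha$.
\item[(iii)] $\Phi_+$ is in $\AD$ for every $d\times d$ density $\Phi\in\C_\alpha$ with $\det\Phi=\lambda$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:rate}
Let $\alpha,d,\lambda$ be as in Theorem~\ref{th:fir} and let $0<\beta\le\alpha$. With $\A_\beta$ in place of $\AD$, each of the statements (ii) and (iii) is equivalent to
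\begin{equation}\label{eq:rate}
|\lambda_+(z)|\gtrsim(1-|z|)^{\alpha-\beta},\qquad z\in\D .
\end{equation}
\end{theorem}

There is no closed formula for a matrix spectral factor. Nevertheless, its worst case behavior can be read off from the Poisson integral of $\log\det\Phi$, and it is the same for all $d\ge2$. The sufficiency proofs will use neither $d\ge2$ nor the smoothness of $\lambda$. Together with \eqref{eq:growth}, this has the following consequence.

\begin{corollary}\label{cor:power}
(a) If a density $\Phi\in\C_\alpha$ satisfies $\|\Phi^{-1}\|\in L^p$ with $p>1/(2\alpha)$, then $\epsilon_N(\Phi_+)\lesssim N^{-\alpha+1/(2p)}$.

(b) Let $d\ge2$ and $s\ge\alpha/2$, and consider all densities $\Phi\in\C_\alpha$ with $\det\Phi=|1-z|^{2s}$. If $s<\alpha$, the best exponent $\beta$ for which all their factors are in $\A_\beta$ is $\alpha-s$. If $s\ge\alpha$, one of their factors is not in $\AD$.
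\end{corollary}

Indeed, in (b) we have $\lambda_+=(1-z)^s$, and for $s\ge\alpha$ the integral in (i) diverges at $\zeta=1$. So a single zero of order $2\alpha$ can already destroy FIR approximability.

The necessity proofs need two lemmas. For $g\in\Hinf$ consider the density
\[ \Phi_g=\begin{pmatrix}1&g\\ \overline g&|g|^2+\lambda\end{pmatrix},\qquad\det\Phi_g=\lambda . \]
For $d>2$ an identity block is appended. Let $F$ be the factor of $\Phi_g$, normalized by $\det F=\lambda_+$, and let $(a,b)$ be its first row. Then $|a|^2+|b|^2=1$ on $\T$.

\begin{lemma}\label{lem:test}
Let $\sigma$ be a finite scalar measure on $\D$ with $\K(\overline u\sigma)\in\Htwo$ for all $u\in\Hinf$. Suppose that $g=\K(\overline{\lambda_+}\sigma)$ is bounded. Then
\[ a=-\K(\overline b\sigma)+\mathrm{const},\qquad b=\K(\overline a\sigma)+\mathrm{const}. \]
\end{lemma}

\begin{IEEEproof}
Let $(a_2,b_2)$ be the second row of $F$. The first row of the identity $\overline{\lambda_+}F=\Phi_g(\operatorname{adj}F)^*$ reads
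\[ \overline{\lambda_+}a=\overline{b_2}-g\overline b,\qquad\overline{\lambda_+}b=-\overline{a_2}+g\overline a . \]
By Lemma~\ref{lem:K}(b), $X=b+\overline{a_2(0)}/\lambda_+(0)$ therefore satisfies $[\overline{\lambda_+}X]^+=\K(\overline{\lambda_+}\,\overline a\sigma)$. Lemma~\ref{lem:K}(c) gives $X=\K(\overline a\sigma)$. The equation for $a$ follows in the same way.
\end{IEEEproof}

\begin{lemma}\label{lem:peaks}
Let $\eta>0$, $\zeta_j\in\T$ and $\tau_j\to0$. Let $\sigma_j$ be scalar measures with compact support in $\{z\in\D:|z-\zeta_j|\le\tau_j\}$ such that
\[ \K\sigma_j(\zeta_j)=\eta=\max_{\zeta\in\T}\int\frac{d|\sigma_j|(z)}{|\zeta-z|} . \]
Then there is a subsequence with disjoint supports whose sum $\sigma$ is a finite measure with this property: if $g=\K(\overline{\lambda_+}\sigma)$ is bounded, the factor of $\Phi_g$ is not in $\AD$.
\end{lemma}

\begin{IEEEproof}
The total variation of $\sigma_j$ is at most $\eta\tau_j$. For $\|u\|_\infty\le1$, the function $f_j=\K(\overline u\sigma_j)$ satisfies
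\[ |f_j(\zeta)|\le\eta\min\{1,\,2\tau_j/|\zeta-\zeta_j|\},\qquad\zeta\in\T, \]
so $\|f_j\|_2\lesssim\sqrt{\tau_j}$. On $\overline\D$ it has the Lipschitz constant $L_j=\int h^{-2}d|\sigma_j|$.

Put $w_j=(1-\sqrt{\tau_j})\zeta_j$, and choose $w_j'\in\D$ between $w_j$ and $\zeta_j$ with $L_j|w_j'-\zeta_j|\le\tau_j$. Pass to a subsequence which is so sparse that the supports are disjoint, $\zeta_j\to\zeta_0$, $\sum\sqrt{\tau_j}<\infty$, and
\begin{equation}\label{eq:sparse}
\sqrt{\tau_j}\sum_{i<j}L_i\to0,\qquad\frac1{h(w_j')}\sum_{i>j}\tau_i\to0 .
\end{equation}
Then $\K(\overline u\sigma)=\sum f_j\in\Htwo$, so Lemma~\ref{lem:test} applies.

Let $u\in\AD$ with $\|u\|_\infty\le1$. By \eqref{eq:sparse}, the sum of $f_i(w_j')-f_i(w_j)$ over all $i\ne j$ tends to zero. Moreover $|f_j(w_j)|\le\eta\sqrt{\tau_j}$ and $|f_j(w_j')-f_j(\zeta_j)|\le\tau_j$. The continuity of $u$ gives $f_j(\zeta_j)\to\eta\,\overline{u(\zeta_0)}$. Hence
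\[ \K(\overline u\sigma)(w_j')-\K(\overline u\sigma)(w_j)\to\eta\,\overline{u(\zeta_0)} . \]
If $a,b\in\AD$, then $\K(\overline a\sigma)$ and $\K(\overline b\sigma)$ are in $\AD$ by Lemma~\ref{lem:test}. This forces $a(\zeta_0)=b(\zeta_0)=0$, which contradicts $|a|^2+|b|^2=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fir}]
Put $W=h^{\alpha-1}/|\lambda_+|$.

(i)$\Rightarrow$(ii). Covering $\T$ by finitely many small disks shows that $W$ is integrable. Split the following integral at $|z-\zeta|=\tau$. The near part is small by (i), and the far part is at most $\tau^{-1}\int_{|z|>r}W\,dA$. Thus
\[ \sup_{\zeta\in\T}\int_{|z|>r}\frac{W\,dA}{|\zeta-z|}\to0\qquad(r\to1). \]
By \eqref{eq:floor}, the function $\sigma=\rho\,\Phi_+^{-*}$ in \eqref{eq:HE} satisfies $\|\sigma\|\lesssim W$. The transforms of its restrictions to $|z|\le r$ are in $\AD$. Since $|1-\zeta\overline z|=|\zeta-z|$, they converge uniformly as $r\to1$. So $\K\sigma\in\AD$, and $H_E=\K\sigma$ by \eqref{eq:HE}. The choice $\Psi=\Phi$ gives $\Phi_+\in\AD$.

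(ii)$\Rightarrow$(iii) follows from the remark after \eqref{eq:floor}.

(iii)$\Rightarrow$(i). Suppose that (i) fails. Then there is $\eta>0$ such that for every $j$ we find $\xi_j\in\T$ and a compact set $E_j\subset\{z\in\D:|z-\xi_j|<1/j\}$ for which
\[ P_j(\zeta)=\int_{E_j}\frac{W\,dA}{|\zeta-z|} \]
satisfies $P_j(\xi_j)\ge\eta$. Let $\zeta_j$ maximize $P_j$ on $\T$. Then $|\zeta_j-\xi_j|\le2/j$, since otherwise all points of $E_j$ would be closer to $\xi_j$ than to $\zeta_j$. The measures
\[ d\sigma_j=\frac{\eta}{P_j(\zeta_j)}\,\frac{1-\zeta_j\overline z}{|1-\zeta_j\overline z|}\,W\,\mathbf 1_{E_j}\,dA \]
satisfy the assumptions of Lemma~\ref{lem:peaks} with $\tau_j=3/j$. For the resulting sum we have $|\lambda_+|\,d|\sigma|\le h^{\alpha-1}dA$. So $g\in\A_\alpha$ and $\Phi_g\in\C_\alpha$, and (iii) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rate}]
Under \eqref{eq:rate} we have $\|\rho\,\Phi_+^{-*}\|\lesssim h^{\beta-1}$. So (ii) follows from \eqref{eq:HE} and Lemma~\ref{lem:K}(a), and it implies (iii).

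Suppose that \eqref{eq:rate} fails. Choose $z_j\in\D$ with $|\lambda_+(z_j)|h_j^{\beta-\alpha}\to0$, where $h_j=h(z_j)$. Then $h_j\to0$, and
\[ t_j=\min\{1,\,h_j^\alpha/|\lambda_+(z_j)|\} \]
satisfies $t_jh_j^{-\beta}\to\infty$. Fix $n>\alpha$ and pass to a subsequence with
\[ h_{j+1}\le\frac{h_j}4,\quad\sum_{i<j}h_i^{-n}\le h_j^{\beta-n},\quad\sum_{i>j}h_i\le h_j^{1+\beta}. \]
Let $\sigma$ consist of the masses $t_jh_j$ at the points $z_j$. The transform of the $j$-th mass has $\Htwo$ norm at most $\sqrt{h_j}$. Hence $\K(\overline u\sigma)\in\Htwo$ for all $u\in\Hinf$.

The masses of $\overline{\lambda_+}\sigma$ have modulus at most $h_j^{1+\alpha}$. By the mean value property, $g=\K(\overline{\lambda_+}\sigma)$ does not change if they are spread uniformly over the disjoint disks $|z-z_j|<h_j/2$. So $g\in\A_\alpha$ by Lemma~\ref{lem:K}(a), and $\Phi_g\in\C_\alpha$. Lemma~\ref{lem:test} gives
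\[ b^{(n)}(z_j)=n!\sum_i\frac{\overline{a(z_i)}\,t_ih_i\,\overline{z_i}^{\,n}}{(1-z_j\overline{z_i})^{n+1}} . \]
Since $|1-z_j\overline{z_i}|\ge\max\{h_i,h_j\}$, the terms with $i\ne j$ add up to $O(h_j^{\beta-n})$. The same holds for $a^{(n)}(z_j)$. If $a,b\in\A_\beta$, it follows that
\[ \big(|a(z_j)|+|b(z_j)|\big)\,t_j\lesssim h_j^\beta . \]
But then $a,b$ are continuous, so $|a(z_j)|^2+|b(z_j)|^2\to1$. This contradicts $t_jh_j^{-\beta}\to\infty$.
\end{IEEEproof}

\subsection{Infinitely smooth spectral densities}

For $\C^\infty$ densities only the two extreme cases occur.

\begin{corollary}\label{cor:smooth}
Let $d\ge2$ and let $\lambda\in\C^\infty$ be a scalar density. If all zeros of $\lambda$ have finite order, then $\Phi_+\in\C^\infty$ for every density $\Phi\in\C^\infty$ with $\det\Phi=\lambda$. Otherwise there is such a $\Phi$ with $\Phi_+\notin\AD$.
\end{corollary}

\begin{IEEEproof}
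In the first case there are finitely many zeros $\zeta_i$, and $\lambda\gtrsim\prod|z-\zeta_i|^{2n_i}$. So $|\lambda_+|\gtrsim h^s$ with $s=\sum n_i$, and Theorem~\ref{th:rate} applies for every $\alpha>s$.

In the second case let $z=1$ be a zero of infinite order. For every $n$ we have $\lambda\lesssim|1-z|^{2n}$, and thus $|\lambda_+(1-t)|\lesssim t^n$. Apply Lemma~\ref{lem:peaks} with $\eta=\zeta_j=1$ to the masses $\tau_j=2^{-j}$ at the points $1-\tau_j$. The resulting $g$ satisfies
\begin{equation}\label{eq:gk}
|\widehat g(k)|\le\sum_{j\ge1}\tau_j\,|\lambda_+(1-\tau_j)|\,e^{-k\tau_j},\qquad k\ge0 .
\end{equation}
This is $O(k^{-n})$ for every $n$, so $\Phi_g\in\C^\infty$.
\end{IEEEproof}

How fast must the autocorrelation $\widehat\Phi(k)$ decay to exclude the second case? We call $\omega:[0,\infty)\to[0,\infty)$ \emph{regular} if it is non-decreasing, $\omega(e^x)$ is convex, and $\omega(t)/\log t\to\infty$.

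\begin{theorem}\label{th:decay}
Let $\omega$ be regular and $d\ge2$. If
\begin{equation}\label{eq:series}
\sum_{k\ge1}\big(\omega(k)/k\big)^2
\end{equation}
diverges, then every density with $\|\widehat\Phi(k)\|\lesssim e^{-\omega(|k|)}$ has $\Phi_+\in\C^\infty$. If \eqref{eq:series} converges, there is such a density, positive definite except at one frequency, with $\Phi_+\notin\AD$.
\end{theorem}

For example, the decay $\exp(-\sqrt k/(\log k)^c)$ guarantees FIR approximability exactly if $c\le1/2$.

\begin{IEEEproof}
Put $\omega^*(t)=\sup_{k\in\mathbb N_0}(\omega(k)-tk)$ for $t>0$. This function is non-increasing and has values in $[0,\infty]$.

\emph{Step 1: \eqref{eq:series} converges if and only if $\int_0^1\omega^*dt<\infty$.} By monotonicity, \eqref{eq:series} converges if and only if $\sum2^{-j}\omega(2^j)^2$ does. We have
\[ \frac12\sum_{j:\,\omega(2^j)\ge2^{j+1}t}\!\!\!2^jt\ \le\ \omega^*(t)\ \le\ \omega(0)+\sum_{j\ge0}\big(\omega(2^{j+1})-2^jt\big)_+ , \]
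where $(x)_+=\max\{x,0\}$. The left inequality holds because each term of that geometric sum is at most $\omega^*(t)$. Integration over $0<t<1$ proves the claim.

\emph{Step 2: The series diverges.} Let $\lambda=\det\Phi$. Among $d$ indices with sum $k$, one has modulus at least $|k|/d$. Hence $|\widehat\lambda(k)|\lesssim e^{-\omega(|k|/d)}$. The function $\omega_1(t)=\omega(t/d)/2$ is regular, its series \eqref{eq:series} diverges, and $\sum|\widehat\lambda(k)|e^{\omega_1(|k|)}<\infty$.

Suppose that $\lambda$ has a zero of infinite order, say at $z=1$. Fix an integer $N\ge1$. By convexity there is $\nu\ge0$ with $(k/N)^\nu\le e^{\omega_1(k)-\omega_1(N)}$ for all $k\ge1$. Let $n=\lfloor\nu\rfloor$ and $R(x)=e^{ix}-\sum_{l\le n}(ix)^l/l!$. For $x\ne0$ and $y>0$,
\[ |R(x)|\le\min\Big\{\frac{2|x|^n}{n!},\frac{|x|^{n+1}}{(n+1)!}\Big\}\le2e^y\Big(\frac{|x|}y\Big)^\nu . \]
All derivatives of $\lambda$ vanish at $z=1$, so $\lambda(e^{i\theta})=\sum_{k\ne0}\widehat\lambda(k)R(k\theta)$. With $y=N|\theta|$ we obtain $\lambda(e^{i\theta})\lesssim e^{N|\theta|-\omega_1(N)}$, uniformly in $N$. Thus $\lambda(e^{i\theta})\lesssim e^{-\omega_1^*(|\theta|)}$. By Step 1 this contradicts $\log\lambda\in L^1$. So the first case of Corollary~\ref{cor:smooth} applies.

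\emph{Step 3: The series converges.} With $t_j=\pi2^{-j}$ and a constant $M\ge1$, set $\lambda(e^{i\theta})=e^{-V(\theta)}$, where
\[ V(\theta)=4M\sum_{j\ge0}\omega^*(t_j/4)\,\frac{t_j^2}{t_j^2+\sin^2(\theta/2)} . \]
By Step 1, $\int V\,d\theta\lesssim\sum t_j\,\omega^*(t_j/4)<\infty$. So $\lambda$ is a density, and it is positive for $\theta\ne0$.

Let $\theta=x+iy$ with $0<|x|\le\pi$ and $|y|\le|x|/2$. Then $|\cot(x/2)\tanh(y/2)|\le1/2$. Hence $\sin^2(\theta/2)$ has argument in $(-\pi/3,\pi/3)$, and its modulus is at most $x^2$. So $V$ is analytic there, each fraction in the sum has positive real part, and this real part is at least $1/4$ if $|x|\le t_j$. The term with $t_j/2<|x|\le t_j$ gives
\begin{equation}\label{eq:V}
\operatorname{Re}V(x+iy)\ge M\omega^*(|x|/2).
\end{equation}
For $k>0$, move the path in the integral for $\widehat\lambda(k)$ to $\theta=x-i|x|/2$. The integrand is bounded near $0$, and the vertical sides at $\pm\pi$ cancel by periodicity. This yields
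\[ |\widehat\lambda(\pm k)|\lesssim\sup_{t>0}e^{-\omega^*(t)-kt}\le e^{-\omega(k)} . \]

The arc $|\theta|\le t$ has harmonic measure bounded below at the point $1-t$. So for large $M$, \eqref{eq:V} gives $|\lambda_+(1-t)|\le e^{-\omega^*(t)}$ for $t\le1/2$. Take $g$ as in the proof of Corollary~\ref{cor:smooth}. By \eqref{eq:gk}, $|\widehat g(k)|\le e^{-\omega(k)}$. The $k$-th coefficient of $|g|^2$ is then at most $e^{-\omega(|k|)}\sum_l|\widehat g(l)|$ in modulus. Hence $\Phi_g$ has all required properties.
\end{IEEEproof}

\section{Influence of the condition number}

In the densities $\Phi_g$ one eigenvalue vanishes while the other does not. The next theorem shows that discontinuities need such a spread of the eigenvalues. Let $\kappa=\|\Phi\|\,\|\Phi^{-1}\|$ be the pointwise condition number of $\Phi$.

\begin{theorem}\label{th:cond}
Let $\alpha>0$ be not an integer and let $1/(2\alpha)<p\le\infty$. If $\Phi\in\C_\alpha$ is a density with $\kappa\in L^p$, then $\Phi_+\in\A_\beta$ with
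\[ \beta=\min\Big\{\frac\alpha4,\ \frac\alpha2-\frac1{4p}\Big\} . \]
For every $d\ge2$, no larger exponent is possible.
\end{theorem}

Here the determinant is restricted only by the Paley--Wiener condition. The scalar exponent $\alpha/4$ persists exactly if $p\ge1/\alpha$. For $p<1/(2\alpha)$ the factor can be discontinuous, by Corollary~\ref{cor:power}(b) with $s=\alpha$.

The proof rests on a local lemma. For $z\in\D$ let
\[ Q(z)=\{w\in\overline\D:|w-z|\le2h(z)\} . \]

\begin{lemma}\label{lem:ext}
(a) Every $Y\in\C_\gamma$ has a continuous extension $\widetilde Y$ to $\overline\D$ which is $C^1$ in $\D$, vanishes for $|z|\le1/2$, and satisfies
\[ \|\overline\partial\widetilde Y\|\lesssim h^{\gamma-1},\qquad\|\widetilde Y(z)\|\lesssim\sup_{Q(z)\cap\T}\|Y\|+h^\gamma . \]
(b) If a scalar $f\in\A_\gamma$ has no zeros in $\D$, then
\[ \sup_{Q(z)}|f|\lesssim|f(z)|+h^\gamma . \]
\end{lemma}

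\begin{IEEEproof}
Fix $n>\gamma$.

(a) Write $Y=\sum_{j\ge0}Y_j$ with Laurent polynomials $Y_j$ of degree at most $2^j$ and size $O(2^{-j\gamma})$ on $\T$. On the annulus $0\le h\le2^{-j-1}$, Bernstein's inequality and the maximum principle give $\|Y_j^{(l)}\|\lesssim2^{j(l-\gamma)}$ for $0\le l\le n$. Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and equal to $0$ on $[1/2,\infty)$. Put $\widetilde Y=\sum\chi(2^jh)Y_j$. Only terms with $2^jh\approx1$ contribute to $\overline\partial\widetilde Y$, which gives the first estimate.

Now fix $z$. On the convex set $Q(z)$, replace the terms with $2^jh(z)\le1/12$ by their Taylor polynomials of degree $n-1$ at $z$, and drop the others. This shows that $\widetilde Y=P+O(h(z)^\gamma)$ on $Q(z)$, with a polynomial $P$ of degree less than $n$. The set $Q(z)\cap\T$ contains an arc of length $2h(z)$. Lagrange interpolation of $P$ at $n$ equidistant points of this arc gives the second estimate.

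(b) We have $|f^{(n)}|\lesssim h^{\gamma-n}$ and $h(z+t(w-z))\ge(1-t)h(z)$. So Taylor's formula with integral remainder again gives $f=P+O(h(z)^\gamma)$ on $Q(z)$. Some circle around $z$ with radius between $h/4$ and $h/2$ has distance at least $h/(8n)$ from all zeros of $P$. Comparing the linear factors of $P$, we see that $\sup_{Q(z)}|P|$ is at most a constant times the minimum of $|P|$ on this circle. Since $f$ has no zeros, the minimum of $|f|$ on the circle is at most $|f(z)|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cond}]
\emph{Step 1: A smooth multiple of the factor.} Let $F=\Phi_+$, $m=\operatorname{tr}\Phi$, $\mu=m_+$ and $\gamma=2\beta$. The density $\Phi/m\ge(d\kappa)^{-1}I$ has the factor $G=F/\mu$. By \eqref{eq:growth} and \eqref{eq:floor}, $\|G^{-1}\|\lesssim h^{-1/(2p)}$. On $\T$ consider
\[ Y=\mu F^*=mG^*,\qquad Y^*=\Phi G^{-*} . \]
By \eqref{eq:toep}, $[Y]^+\in\A_\alpha$. Formula \eqref{eq:HE}, applied to the density $\Phi/m$ with $\Psi=\Phi$, shows that $[Y^*]^+\in\A_{\alpha-1/(2p)}$. Hence $Y\in\C_\gamma$, and clearly $\|Y\|\le m$.

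\emph{Step 2: Division by $\mu$.} Put $R=|\mu|+h^\beta$ in $\D$. By Lemma~\ref{lem:HS}, $\mu^2\in\A_{\alpha/2}\subset\A_\gamma$. So Lemma~\ref{lem:ext}(b) gives $\sup_{Q(z)}|\mu|\lesssim R(z)$. Cauchy's estimate and Lemma~\ref{lem:ext}(a) now yield
\[ |\mu'|\lesssim R/h,\qquad\|\widetilde Y\|\lesssim R^2 . \]
We use the regularized inverse $q=\overline\mu/(|\mu|^2+h^\gamma)$. It satisfies $|q|\lesssim1/R$ and
\[ |\overline\partial q|=\frac{|\overline{\mu'}h^\gamma-\overline\mu\,\overline\partial h^\gamma|}{(|\mu|^2+h^\gamma)^2}\lesssim\frac{h^{\gamma-1}}{R^3} . \]
Therefore $Z=q\widetilde Y$ is bounded, has the radial limits $F^*$ almost everywhere, and
\[ \|\overline\partial Z\|\lesssim h^{\gamma-1}/R\le h^{\beta-1} . \]
Apply Green's formula to $z^{k-1}Z$ on $|z|<r$ and let $r\to1$. For $k\ge1$ this gives $\widehat F(k)^*=\int_\D z^{k-1}\,\overline\partial Z\,dA$. Thus
\[ F(w)=F(0)+w\,\K\big((\overline\partial Z)^*\big)(w), \]
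and $F\in\A_\beta$ by Lemma~\ref{lem:K}(a).

\emph{Step 3: The exponent $\alpha/4$ cannot be exceeded.} Let $0<\nu<\nu'<1$. Let $m(e^{i\theta})$ equal $\theta^\alpha$ for small $\theta\ge0$ and $\exp(-|\theta|^{-\nu'})$ for small $\theta<0$, and let it be smooth and positive elsewhere. Then $\Phi=mI\in\C_\alpha$ is a density with $\kappa=1$.

Take $z=(1-h)e^{i\theta}$ with small $\theta>0$ and $h=\theta^{1+\nu}$. The part of the Poisson integral over $[-\theta,0]$ shows that $\log|m_+(z)|\le C-c\,\theta^{\nu-\nu'}$ with $c>0$. If $m_+\in\A_{\beta'}$, Lemma~\ref{lem:ext}(b) therefore gives $\theta^{\alpha/2}\lesssim\theta^{(1+\nu)\beta'}$. For $\beta'>\alpha/4$ and $\nu$ close to $1$ this is false.

\emph{Step 4: The exponent $\alpha/2-1/(4p)$ cannot be exceeded.} Let $p<\infty$ and $0<s<1/(2p)$. For $j\ge1$ put
\begin{gather*}
\ell_j=2^{-j^2},\qquad h_j=\ell_j^{\alpha/(\alpha-s)},\qquad\zeta_j=e^{i\ell_j},\\
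z_j=(1-h_j)\zeta_j,\qquad w_j=(1-\ell_j)\zeta_j .
\end{gather*}
Let $S$ be the Blaschke product with the zeros $z_j$, and let
\[ \varphi=\prod_j\varphi_j^\alpha,\qquad\varphi_j=\frac{1-\overline{z_j}z}{1-\overline{w_j}z} . \]
On $\T$, $\log|\varphi_j|$ has mean zero and $|\varphi_j|^2\le1/(1-\ell_j)$. So $\sum\log|\varphi_j|$ converges in $L^1$, and $\varphi$ is bounded and outer. Let $\Phi$ be the density \eqref{eq:tri} multiplied by $|1-z|^\alpha$. For $d>2$, append the block $|1-z|^\alpha I$. Then $\kappa\lesssim|\varphi|^{-2}$, and $\Phi_+$ has the entry $f=(1-z)^{\alpha/2}S$.

We first show that $\kappa\in L^p$. For $z\in\T$ put $r(z)=\inf_j|z-z_j|$. The arcs $J_j=\{|z-\zeta_j|\le\ell_j/2\}$ are disjoint. On $J_j$,
\[ |1-z|\approx\ell_j,\qquad r\approx h_j+|z-\zeta_j|,\qquad|\varphi_j|\approx r/\ell_j . \]
Off $J_j$, both $|z-z_j|$ and $|z-w_j|$ are comparable to $\ell_j+|1-z|$. There $|\varphi_j|\gtrsim1$ and $|\varphi_j-1|\lesssim\ell_j/|1-z|$. In particular $r\approx|1-z|$ off all the arcs. Only $O(\sqrt{\log(4/|1-z|)})$ indices satisfy $\ell_j\ge|1-z|$. So for every $\varepsilon>0$,
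\[ |1-z|^\varepsilon\,r^\alpha\lesssim|1-z|^\alpha|\varphi|\lesssim r^\alpha . \]
Since $2\alpha p>1$ and $\ell_j^\alpha=h_j^{\alpha-s}$, the lower bound gives for small $\varepsilon$
\[ \int_\T\kappa^p\lesssim1+\sum_j\ell_j^{-2p\varepsilon}h_j^{1-2sp}<\infty . \]

Next we show that $\Phi\in\C_\alpha$. For $k\ge1$, the $k$-th derivatives of $\log\varphi_j$ and of the logarithm of the $j$-th Blaschke factor are $O(r^{-k})$ on $J_j$. Off $J_j$ they are $O(\ell_j(\ell_j+|1-z|)^{-k-1})$. Their sum over $j$ is therefore $O(r^{-k})$. Consequently the entries $|1-z|^\alpha S\overline\varphi$ and $|1-z|^\alpha|\varphi|^2$ have $k$-th derivatives $O(r^{\alpha-k})$ for all $k\ge0$. Fix $n>\alpha$. The $n$-th differences of these entries with step $t$ are $O(t^\alpha)$: use $k=n$ where $r\ge2nt$, and $k=0$ elsewhere. Thus $\Phi\in\C_\alpha$.

Finally, consider $\ell_j^{-\alpha/2}f(\zeta_j(1-h_ju))$ for $|u-1|<1/2$. At these points the Blaschke factors with index different from $j$ have a product of modulus $1-O(h_j/\ell_j)$, and $h_j/\ell_j\to0$. So every limit of these functions is a unimodular multiple of $(1-u)/(1+u)$, which has no vanishing derivative at $u=1$. Hence, for each $n\ge1$ and large $j$,
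\[ |f^{(n)}(z_j)|\gtrsim\ell_j^{\alpha/2}h_j^{-n}=h_j^{(\alpha-s)/2-n} . \]
So $f\notin\A_{\beta'}$ if $\beta'>(\alpha-s)/2$, and $s$ can be taken arbitrarily close to $1/(2p)$.
\end{IEEEproof}

\section{FIR Approximation in the mean square}

Where uniform approximation fails, one can still truncate the impulse response and measure the error by its energy. For a scalar H\"older density, this error decays like a power of the filter length, by Theorem~\ref{th:cond}. For matrix densities only a logarithm is left.

\begin{theorem}\label{th:log}
Let $\Phi\in\C_\alpha$ be a density, for some $\alpha>0$. Then
\[ \sum_{k\ge1}\log(k+1)\,\|\widehat{\Phi_+}(k)\|^2<\infty . \]
For every sequence $v_k\ge0$ with $v_k/\log k\to\infty$ there is a $2\times2$ density $\Phi\in\C^\infty$ with $\sum v_k\|\widehat{\Phi_+}(k)\|^2=\infty$.
\end{theorem}

So the energy beyond the $N$-th tap is always $o(1/\log N)$. Even for $\C^\infty$ densities, no bound $O((\log N)^{-1-\varepsilon})$ with $\varepsilon>0$ holds in general. The second part of the theorem uses the following result from \cite{TW}.

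\begin{lemma}[Taylor, Williams]\label{lem:TW}
Let $E\subset\T$ be a closed set of measure zero whose complementary arcs $J$ satisfy $\sum|J|\log(1/|J|)<\infty$. Then there is an outer function $\varphi\in\C^\infty$ which vanishes on $E$ together with all its derivatives.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:log}]
We may assume $\alpha<1$. Let $F=\Phi_+$, $\lambda=\|\Phi\|_\infty^{1-d}\det\Phi$ and $f=\lambda_+^2$. Then $f\in\A_{\alpha/2}$ by Lemma~\ref{lem:HS}, and $fF^{-1}\in\Hinf$ by \eqref{eq:floor}. Consider
\[ X=\overline fF=\Phi\,(fF^{-1})^*,\qquad X^*=fF^* . \]
By \eqref{eq:toep}, both $[X]^+$ and $[X^*]^+$ are in $\A_{\alpha/2}$. Hence $X\in\C_{\alpha/2}$. Since $F$ is bounded and $|f|=\lambda$ on $\T$, it follows that almost everywhere
\[ \|F(e^{i(\theta+t)})-F(e^{i\theta})\|^2\lesssim\min\{1,\ t^\alpha/\lambda(e^{i\theta})^2\} . \]
Integrate with respect to $d\theta\,dt/t$ over $0<t<1$. The right side gives at most a constant times $1+\|\log\lambda\|_1$. On the left side use Parseval's identity and $\int_0^1|e^{ikt}-1|^2dt/t\gtrsim\log(k+1)$. This proves the first statement.

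For the second statement, choose integers $N_j\ge3$ for $j\ge1$, and put $M_j=\lfloor2^{-j}N_j/\log N_j\rfloor$ and $a_j=M_j/N_j$. If the $N_j$ are large enough, then
\[ a_j\approx\frac{2^{-j}}{\log N_j},\quad a_j\sqrt{N_j}\to\infty,\quad\inf_{k\ge\sqrt{N_j}}v_k\ge4^j\log N_j . \]
Place consecutive adjacent arcs $I_j$ of length $a_j$ on $\T$, and divide $I_j$ into $M_j$ pieces of length $1/N_j$. Let the measure $\sigma$ put the mass $1/N_j$ at the initial point of each piece. Its support $E$ satisfies the assumptions of Lemma~\ref{lem:TW}, because $\sum a_j\log N_j<\infty$. Take $\varphi$ from that lemma and
\[ S(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta)\Big). \]
On $\T\setminus E$ we have $|S^{(n)}|\lesssim\operatorname{dist}(\cdot,E)^{-2n}$. Hence $S\overline\varphi\in\C^\infty$, and the density \eqref{eq:tri} is in $\C^\infty$.

Let $r_j=1-1/N_j$. For $\zeta\in I_j$, the mass of the piece containing $\zeta$ alone gives $|S(r_j\zeta)|\le e^{-1/4}$. Therefore
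\[ \sum_k|\widehat S(k)|^2(1-r_j^{2k})=\int_{-\pi}^{\pi}\big(1-|S(r_je^{i\theta})|^2\big)\frac{d\theta}{2\pi}\gtrsim a_j . \]
The terms with $k<\sqrt{N_j}$ contribute at most $2/\sqrt{N_j}=o(a_j)$. So for all large $j$,
\[ \sum_kv_k|\widehat S(k)|^2\gtrsim4^ja_j\log N_j\approx2^j , \]
and the series diverges.
\end{IEEEproof}

\section{Conclusions}

With two or more channels, the Paley--Wiener condition and $\C^\infty$ smoothness do not ensure that the spectral factor can be approximated by FIR filters. For H\"older densities with a given determinant, the outer function of the determinant decides whether all factors and estimation filters can be approximated, and at which power rate. These criteria describe the worst case, and an individual density may behave better. No further condition on the determinant is needed if the autocorrelation obeys a regular bound for which \eqref{eq:series} diverges, or if the density is in $\C_\alpha$ and its condition number is in $L^p$ with $p>1/(2\alpha)$. For a general H\"older density the impulse response has finite energy with the weight $\log k$, and this weight is optimal.

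\begin{thebibliography}{99}

\bibitem{BP} H.~Boche and V.~Pohl, ``Spectral factorization, whitening- and estimation filter -- stability, smoothness properties and FIR approximation behavior,'' arXiv:cs/0508018, 2005.

\bibitem{CG} K.~Clancey and I.~Gohberg, \emph{Factorization of Matrix Functions and Singular Integral Operators}. Birkh\"auser, 1981.

\bibitem{HS} V.~P.~Havin and F.~A.~Shamoyan, ``Analytic functions with a Lipschitzian modulus of the boundary values,'' \emph{Zap. Nauchn. Sem. LOMI}, vol.~19, 1970.

\bibitem{Shi} N.~A.~Shirokov, \emph{Analytic Functions Smooth up to the Boundary}, Lecture Notes in Math. 1312. Springer, 1988.

\bibitem{Bar} S.~Barclay, ``Continuity of the spectral factorization mapping,'' \emph{J. London Math. Soc.}, vol.~70, 2004.

\bibitem{ESS} L.~Ephremidze, E.~Shargorodsky, and I.~Spitkovsky, ``Quantitative results on continuity of the spectral factorization mapping,'' arXiv:1804.00039, 2018.

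\bibitem{JPS} S.~Janson, J.~Peetre, and S.~Semmes, ``On the action of Hankel and Toeplitz operators on some function spaces,'' \emph{Duke Math. J.}, vol.~51, 1984.

\bibitem{DM} B.~M.~Davis and J.~E.~McCarthy, ``Multipliers of de Branges spaces,'' \emph{Michigan Math. J.}, vol.~38, 1991.

\bibitem{MS} B.~Malman and D.~Seco, ``Universal multipliers for sub-Hardy Hilbert spaces,'' arXiv:2410.13438, 2024.

\bibitem{Dyn} E.~M.~Dyn'kin, ``The pseudoanalytic extension,'' \emph{J. Anal. Math.}, vol.~60, 1993.

\bibitem{JL} G.~Janashia and E.~Lagvilava, ``A method of approximate factorization of positive definite matrix functions,'' \emph{Studia Math.}, vol.~137, 1999.

\bibitem{EKS} O.~El-Fallah, K.~Kellay, and K.~Seip, ``Cyclicity of singular inner functions from the corona theorem,'' \emph{J. Inst. Math. Jussieu}, vol.~11, 2012.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.

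\bibitem{Dur} P.~L.~Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{WM} N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, 1957.

\bibitem{TW} B.~A.~Taylor and D.~L.~Williams, ``Ideals in rings of analytic functions with smooth boundary values,'' \emph{Canad. J. Math.}, vol.~22, 1970.

\end{thebibliography}

\end{document}
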